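# A Trichotomy for Consistent Query Answering under Tuple-Deletion Semantics for Linear Dependencies with Guarded Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the data complexity of consistent query answering under tuple-deletion semantics for every fixed set of linear disjunctive dependencies with guarded inequalities. This class includes all inclusion dependencies and all linear tuple-generating dependencies. For each such set, weak consistency, repair checking, instance checking and entailment of unions of conjunctive queries are all first-order rewritable, all NL-complete, or all PTIME-complete. For the last two problems, upper bounds hold for every fixed query and lower bounds for some fixed fact. It is decidable which case applies.

## 1 Introduction

When a database violates its constraints, *consistent query answering (CQA)* [2] evaluates queries over its *repairs*. Under *tuple-deletion semantics* [7], these are its maximal consistent subsets.

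Marconi and Rosati [18] study this setting for disjunctive embedded dependencies with inequalities. They consider four problems:

1. *repair checking*: is a given subset a repair?
2. *AllRep-entailment*: does a query hold in each repair?
3. *IntRep-entailment*: does it hold in the intersection of the repairs?
4. *weak consistency*: is a given subset contained in a consistent one?

Entailment of a single fact is called *instance checking*.

The largest class for which they find all these problems tractable is that of *linear* dependencies, whose bodies have one predicate atom. Here the problems are PTIME-complete, and they are in $\mathrm{AC}^0$ for acyclic sets. The lower bound says only that *some* linear set is hard. It leaves open the complexity of any given cyclic set, even a set of inclusion dependencies.

We determine this complexity for every linear set with *guarded inequalities*, meaning that two variables compared by $\neq$ occur together in an atom. Arity, recursion, constants, repeated variables, disjunction and the size of heads are unrestricted. The criterion is the existence of certain labelled consistent databases, which we call $\Gamma_1$- and $\Gamma_2$-*relays* (Definition 2).

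**Theorem 1.** *Let $\Sigma$ be a finite set of linear dependencies with guarded inequalities. Exactly one row of Table 1 applies to $\Sigma$, it gives the data complexity of the four problems, and it can be computed from $\Sigma$. In the first row the problems have computable first-order rewritings. In the other rows they are not in $\mathrm{AC}^0$.*

| $\Sigma$ has | Weak consistency | Repair checking | Instance checking | Query entailment |
|---|---|---|---|---|
| no $\Gamma_1$-relay | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ | in $\mathrm{AC}^0$ |
| a $\Gamma_1$-relay, no $\Gamma_2$-relay | NL | NL | NL | NL |
| a $\Gamma_2$-relay | PTIME | PTIME | PTIME | PTIME |

*Table 1. NL and PTIME denote completeness. The two entailment semantics coincide. In the last two columns, upper bounds hold for every fixed union of conjunctive queries with inequalities, and lower bounds for some fixed fact.*

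For this class of dependencies, the theorem has the following consequences:

- Acyclicity, a sufficient condition for first-order rewritability, is replaced by a necessary and sufficient one.
- The PTIME upper bound drops to NL for every set that is not PTIME-hard.
- The problems always have the same complexity, although repair checking receives the candidate repair as input.

Two examples show the limits of the statement. One unguarded inequality can make repair checking L-complete (Proposition 2). Entailment of an individual query can be LOGCFL-complete, even without inequalities (Proposition 3).

Section 2 discusses related work, and Sections 3 and 4 give the definitions. Section 5 proves the lower bounds. The upper bounds follow for weak consistency (Section 6), repair checking (Section 7) and query entailment (Section 8). Section 9 concludes.

## 2 Related work

Uniqueness and polynomial-time computability of the repair were shown for inclusion dependencies in [7], and for linear tuple-generating dependencies (TGDs) in [6]. Afrati and Kolaitis [1] place repair checking in logarithmic space for weakly acyclic linear TGDs.

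The closest works are [18] and its successor [19], which also treats full, guarded and sticky dependencies. Both give worst-case bounds for classes of constraints. The NL bound of [18] for linear forward-deterministic dependencies rests on a promise about the database. We make no such promise.

Classifications of individual CQA problems are known for primary keys and self-join-free queries [15]. For several other constraint classes they are at least as difficult as classifying constraint satisfaction problems [10].

Lutz and Sabellek [17] prove an $\mathrm{AC}^0$/NL/PTIME trichotomy for queries mediated by $\mathcal{EL}$ ontologies. We borrow their overall plan: either witnesses have bounded depth or pathwidth, or they can simulate a hard problem. The connection between pathwidth and NL also appears in Dalmau's work [9]. In [17], witnesses are finite derivations of a least fixpoint over unary and binary predicates. A repair is a greatest fixpoint, so our derivations are infinite, and an element may occur in infinitely many facts. Section 6 develops the argument needed for this setting.

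We use guarded negation logic [4] for finite models and decidability. Boundedness of guarded-negation recursion, which is closely related to the first row of Table 1, is studied in [3].

## 3 Preliminaries

### 3.1 Databases, dependencies and queries

A *database* is a finite set of facts. A *conjunctive query (CQ)* is an existentially quantified conjunction of predicate atoms and inequalities, in which each quantified variable occurs in a predicate atom. A *UCQ* is a finite disjunction of CQs, and a *BUCQ* is a UCQ without free variables.

A *linear dependency* is a sentence $\forall\bar x\,(\gamma\to Q)$. Its body $\gamma$ consists of one predicate atom containing all of $\bar x$, and possibly inequalities. Its head $Q$ is a UCQ. Constants and the always false atom $\bot$ are allowed. A database is *consistent* with a set $\Sigma$ if it satisfies all its dependencies.

### 3.2 Subclasses of dependencies

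A linear dependency has *guarded inequalities* if, for each inequality between two variables in a disjunct of its head, these variables occur together in the body atom or in a predicate atom of that disjunct.

An atom is *simple* if its arguments are pairwise distinct. A set of dependencies is *normal* if it has exactly one dependency
$$R(\bar x)\to\bigvee\nolimits_j\exists\bar y_j\,q_j$$
for each predicate $R$, and uses only simple atoms, without constants or inequalities. Empty conjunctions and disjunctions are allowed.

**Lemma 1.** *From a linear set $\Sigma$ with guarded inequalities one can compute a normal set $\Sigma'$ and a bijective encoding of facts as simple facts avoiding the constants of $\Sigma$. The encoding is first-order definable in both directions, and a database is consistent with $\Sigma$ iff its encoding is consistent with $\Sigma'$.*

*Proof.* Let $C$ be the set of constants of $\Sigma$. The *shape* of a fact records its predicate, the positions of the constants of $C$, and the equalities among the other positions. Encode a fact of shape $\sigma$ as $R_\sigma(\bar a)$, where $\bar a$ lists its distinct arguments outside $C$ in order of first occurrence.

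View $\sigma$ as an atom over $C$ and distinct variables $\bar x$. The shape determines which bodies match. Instantiate the corresponding heads, and write their conjunction as a UCQ. To each disjunct apply all substitutions of its existential variables by existential variables, members of $\bar x$, or members of $C$. Discard results containing $\bot$ or some $t\ne t$. In the others, erase the inequalities and encode the atoms, treating variables as distinct constants outside $C$. The disjunction of the results is the head for $R_\sigma(\bar x)$.

A match of the original heads gives a match of the disjunct that describes its equalities. Conversely, a match of an encoded disjunct avoids $C$ and is injective on each atom, including the body. By guardedness it satisfies the erased inequalities. ∎

Through Section 6, $\Sigma$ is normal and all facts are simple. The relays of a general set are those of its normal form. Fix $b\ge2$ bounding all arities and the number of variables in each $R(\bar x)\wedge q_j$.

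A *structure* is a possibly infinite set of facts. Its *elements* are their arguments. Two elements are *adjacent* if they occur in a common fact. Connectivity, paths and pathwidth refer to this graph.

A *support* of $R(\bar a)$ in a structure $K$ is a disjunct $q_j$ with an assignment $h$ such that $h(\bar x)=\bar a$ and $h(q_j)\subseteq K$. A *model* is a structure in which every fact has a support. Homomorphic images of models are models.

### 3.3 Types

The *type* $\mathrm{tp}(K,\bar a)$ is a set of pairs $(q,f)$, where $q$ is a set of atoms over $b$ fixed variables and $f$ is a partial map from these variables to positions of $\bar a$. It contains $(q,f)$ if some homomorphism $q\to K$ sends $y$ to $a_{f(y)}$ whenever $f(y)$ is defined. Over a fixed signature, tuples of bounded length have finitely many types.

The following is a standard composition argument in the style of Feferman and Vaught.

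**Lemma 2.** *Let $K=K_0\cup\bigcup_{i\in I}K_i$, where $K_i$ shares with the other parts only elements of a tuple $\bar a_i$ from $K_0$. Let $K'=K_0\cup\bigcup_{i\in I}K_i'$, with $\mathrm{tp}(K_i,\bar a_i)\subseteq\mathrm{tp}(K_i',\bar a_i)$ for all $i\in I$. If $q$ has at most $b$ variables, every homomorphism $h:q\to K$ yields a homomorphism $h':q\to K'$ such that:*

- *$h'$ agrees with $h$ on the variables that $h$ sends to elements of $K_0$;*
- *each atom that $h$ does not send into $K_0$ is sent by $h'$ into some $K_i'$.*

*In particular, $\mathrm{tp}(K,\bar a)\subseteq\mathrm{tp}(K',\bar a)$ for tuples $\bar a$ from $K_0$.*

*Proof.* Assign each atom not sent into $K_0$ to a part $K_i$ containing its image. Map the atoms assigned to $K_i$ into $K_i'$, keeping the values that lie in $\bar a_i$. Their other variables occur in no other part, so these maps are compatible. ∎

### 3.4 Known results

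*Guarded negation first-order logic (GNFO)* is generated from atoms and equalities by $\wedge$, $\vee$, $\exists$, and negations $\gamma\wedge\neg\varphi$, where $\gamma$ is atomic and contains the free variables of $\varphi$. In particular, sentences can be negated, and "the structure is a model consisting of simple facts" is expressible.

*GNFP* adds least fixpoints over guarded tuples, without first-order parameters. Fixpoint predicates occur positively and never as guards. Simultaneous fixpoints reduce to nested ones, and nullary predicates can be simulated by unary ones.

An *induced minor model* of a graph $J$ assigns disjoint nonempty connected *branch sets* to the vertices of $J$, so that two branch sets are joined by an edge exactly when their vertices are adjacent.

We use three results.

- **(K1)** Every satisfiable GNFO sentence has a finite model, and finite satisfiability of GNFP is decidable [4].
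- **(K2)** For all $r,t$, graphs with no induced $r$-vertex path and no $K_{t,t}$ subgraph have paths of bounded length only [12].
- **(K3)** For all $r,t$, graphs with no $K_t$ minor and no complete binary tree of height $r$ as an induced minor have bounded pathwidth [14].

Completeness refers to logspace reductions unless stated otherwise. We also use the Immerman–Szelepcsényi theorem, $\mathrm{NL}=\mathrm{coNL}$.

## 4 Repairs and decision problems

Unions of models are models. Hence a database $D$ has a unique repair $\mathrm{rep}(D)$. A subset of $D$ is weakly consistent iff it is contained in $\mathrm{rep}(D)$, and a BUCQ is entailed, under either semantics, iff it holds in $\mathrm{rep}(D)$.

Put $K^0=K$, and let $K^{i+1}$ consist of the facts of $K$ with a support in $K^i$. This is the pruning procedure of [6, 18]. The sequence decreases, homomorphisms preserve each stage, and $D^{|D|}=\mathrm{rep}(D)$.

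**Definition 1 (Witness).** An *$N$-witness* for $\alpha$ in $D$ is a finite structure $P$ with a homomorphism to $D$ that sends a fact of $P^N$ to $\alpha$.

Thus a fact with a $|D|$-witness belongs to $\mathrm{rep}(D)$.

We next describe models along which deletions must propagate. Suppose that some elements of a model are labelled by vertices of a digraph, and that a set $S_v$ of facts is given for each vertex $v$. Let $e=uv$ be an edge.

In a support, a head atom is *$e$-linked* if it is reached from the body atom by a sequence of head atoms in which consecutive atoms share a variable whose value is labelled $u$ or $v$. Its image is an *$e$-linked fact* of the support.

For a set $Z$ of facts, let $\mathrm{Step}_e(Z)$ consist of the facts $\beta$ such that:

- $\beta$ has an argument labelled $u$;
- every support of $\beta$ has an $e$-linked fact in $Z\cup S_v$.

Put $A_e^0=\emptyset$ and $A_e^{i+1}=\mathrm{Step}_e(A_e^i)$. These sets increase with $i$.

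For $k\in\{1,2\}$, let $\Gamma_k$ have vertices $m,s,c_1,\dots,c_k$ and edges $m\to s$, $s\to c_i$ and $c_i\to m$.

**Definition 2 (Relay).** A *$\Gamma_k$-relay* is a model with a partial labelling of its elements by vertices of $\Gamma_k$ and with nonempty sets $S_v$ of facts, such that:

- **(R1)** the labels of any connected set of at most $b$ labelled elements lie within one edge of $\Gamma_k$;
- **(R2)** every fact of $S_v$ has an argument labelled $v$;
- **(R3)** there is an $n$ with $S_u\subseteq A_{uv}^n$ for every edge $uv$.

A *ranking* for $e=uv$ is a map $\rho$ from facts to $\mathbb Q\cup\{\infty\}$ with finite range, finite on $S_u$, such that
$$\rho(\beta)<\infty\quad\Longrightarrow\quad\beta\in\mathrm{Step}_e(\{\gamma:\rho(\gamma)<\rho(\beta)\}).$$
If every edge has a ranking, (R3) follows by induction on the values. Conversely, under (R3), the least $i\le n$ with $\beta\in A_e^i$, or $\infty$ if there is none, defines a ranking.

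**Example 1.** Let $\Sigma=\{E(x,y)\to\exists z\,E(y,z)\}$ and $b=3$. Label a directed cycle of length nine by $m,m,m,s,s,s,c_1,c_1,c_1$. Let $S_v$ contain the facts whose first argument is labelled $v$. This is a $\Gamma_1$-relay with $n=3$.

**Proposition 1.** *If $\Sigma$ has a $\Gamma_k$-relay, it has a finite one. Whether it has one is decidable.*

*Proof.* Represent the labels, and the absence of a label, by unary predicates. Represent a set of facts by a copy of the signature. All conditions except (R3) are then GNFO sentences.

To define $R(\bar x)\in\mathrm{Step}_e(Z)$, assert $R(\bar x)$ and that some $x_i$ is labelled $u$. Then, for each disjunct $q_j$ and each partial labelling of $\bar x\bar y_j$, deny the existence of a support with exactly these labels whose $e$-linked atoms are all outside $Z\cup S_v$. The outer negations are guarded by $R(\bar x)$, the inner ones by atoms of $q_j$, and $Z$ occurs positively.

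For a fixed $n$, condition (R3) is therefore in GNFO. Over finite structures it says that $S_u$ is contained in the least fixpoint of $\mathrm{Step}_{uv}$, which is in GNFP. Both claims follow from (K1). ∎

## 5 Lower bounds

We copy a relay along the wires of a circuit. The output is fed back to the inputs, so that the whole repair is known when the output is false.

**Theorem 2.** *If $\Sigma$ has a $\Gamma_k$-relay, then weak consistency, repair checking, and instance checking for some fixed fact are NL-hard if $k=1$ and PTIME-hard if $k=2$. In neither case are they in $\mathrm{AC}^0$.*

*Proof.* We reduce from the following problem. The input consists of vertices $1,\dots,\ell$, some of which are *axioms*, and *rules* $(v,v_1,\dots,v_k)$ with $v<v_i$ for all $i$. A vertex is derivable if it is an axiom, or the conclusion $v$ of a rule whose premises $v_i$ are derivable. The question is whether $1$ is derivable.

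For $k=1$ this is reachability in topologically sorted graphs, which is NL-complete. For $k=2$ it is the PTIME-complete monotone circuit value problem. Parity reduces to both, so neither is in $\mathrm{AC}^0$ [11].

Add a vertex $0$. Let $T^+$ contain the rules with all permutations of their premises, the tuple $t_0=(0,1,\dots,1)$, and $(a,0,\dots,0)$ for each axiom $a$.

For $T\subseteq\{0,\dots,\ell\}^{k+1}$, let $G(T)$ be the digraph formed by the edges
$$m_v\to s_t\to c_{i,t}\to m_{v_i}\qquad(t=(v,v_1,\dots,v_k)\in T,\ 1\le i\le k).$$
It projects to $\Gamma_k$. Call it *full* if it is nonempty and each vertex has an incident edge over every edge incident with its projection. The graph $G^*$ built from all tuples is full.

Fix a finite relay $F$. Suppose that the projection of an edge $gg'$ contains all labels occurring in a fact $\beta\in F$. The *copy* of $\beta$ along $gg'$ replaces each labelled argument $a$ by $(a,g)$ or $(a,g')$, according to its label. For $F'\subseteq F$, let $F'\otimes G$ consist of all copies of facts of $F'$ along edges of $G$. It projects homomorphically to $F'$.

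**Claim 1.** *If $F'$ is a model and $G$ is full, then $F'\otimes G$ is a model.*

Given a copy of $\beta$, take a support of $\beta$ in $F'$. Join two variables with labelled values if they share an atom of the body or head. By (R1), the labels of each component lie within an edge of $\Gamma_k$. Copy the component along an edge of $G$ over that edge. For the component meeting the body, fullness lets us choose an edge containing the vertices already used by the copy of $\beta$. This gives a support of that copy and proves the claim.

Define
$$F_0=\mathrm{rep}(F\setminus S_s),\qquad D'=F_0\otimes G^*,\qquad D=D'\cup\big(F\otimes G(T^+)\big).$$
By Claim 1, $D'$ is consistent. Let $\alpha_0$ be the copy at $s_{t_0}$ of a fixed fact of $S_s$. It is unique, does not depend on the input, and lies in $D\setminus D'$. The construction is computable in $\mathrm{AC}^0$.

Call a vertex $g$ over $u$ *live* if $\mathrm{rep}(D)$ contains a copy of a fact of $S_u$ with an argument $(a,g)$.

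**Claim 2.** *If $g$ is live and lies over $u$, then for every edge $e=uv$ it has a live out-neighbour over $v$.*

Let $C$ be the component of $g$ in the subgraph of $G^*$ formed by the edges over $e$. It is a star, so all its vertices over $v$ are out-neighbours of $g$. Say that a fact is *at $C$* if it has an argument $(a,g')$ with $g'\in C$. All its arguments labelled $u$ or $v$ then have this form.

Suppose that a fact of $\mathrm{rep}(D)$ at $C$ projects into $A_e^{i+1}$. Project one of its supports in $\mathrm{rep}(D)$ to $F$. Following the links gives a fact of $\mathrm{rep}(D)$ at $C$ that projects into $A_e^i\cup S_v$. By (R3) and induction we reach $S_v$, and (R2) gives the claim.

Now suppose that $1$ is derivable. For each derivable vertex choose a tuple of $T^+$ that justifies it. Let $T$ consist of $t_0$ and the chosen tuples reachable from $1$, with all permutations of their premises. Each vertex occurring in $T$ occurs as a conclusion and in every premise position. For $0$ this holds because some axiom is reached. So $G(T)$ is full, and Claim 1 gives $\alpha_0\in\mathrm{rep}(D)$.

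Conversely, suppose that $\mathrm{rep}(D)$ contains a copy of a fact of $S_s$. By Claim 2, the set $U=\{v:m_v\text{ is live}\}$ is nonempty. A live $s_t$ has $t\in T^+$, since $D'$ contains no copy of a fact of $S_s$. Hence each member of $U$ is the conclusion of a tuple of $T^+$ with premises in $U$. By downward induction, all nonzero members of $U$ are derivable. Considering the largest member shows that $0\in U$. Therefore $1\in U$, and $1$ is derivable.

So if $1$ is not derivable, the projection of $\mathrm{rep}(D)$ is a model avoiding $S_s$. It lies in $F_0$, and hence $\mathrm{rep}(D)=D'$. We conclude that
$$1\text{ is derivable}\iff\alpha_0\in\mathrm{rep}(D)\iff D'\ne\mathrm{rep}(D).$$
The middle condition is also the weak consistency of $\{\alpha_0\}$. Since NL, PTIME and $\mathrm{AC}^0$ are closed under complement, the theorem follows. ∎

## 6 Checking weak consistency

All upper bounds follow from the next theorem, which we prove in Sections 6.1 and 6.2.

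**Theorem 3.** *If $\Sigma$ has no $\Gamma_k$-relay, there is a constant $\kappa$ with the following property. For every database $D$, every $\alpha\in\mathrm{rep}(D)$ and every $N$, there is an $N$-witness for $\alpha$ that has no path on $\kappa$ vertices if $k=1$, and has pathwidth less than $\kappa$ if $k=2$.*

We first choose a witness that recurs in every derivation over a suitable finite model. If this witness has a long path or large pathwidth, a large tree pattern is unavoidable. Repeating part of that pattern then produces a relay.

### 6.1 Derivations and patterns

A *derivation* is a possibly infinite rooted tree with a fact $\alpha_p$ at each node $p$. At each node, one disjunct of the dependency for $\alpha_p$ is instantiated with fresh elements for its existential variables. The resulting facts label the children. We identify a derivation $B$ with its set of facts, which is a model.

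The *bag* $V_p$ consists of the arguments of $\alpha_p$ and the elements created at $p$. The bags form a tree decomposition of width less than $b$.

Let $B_p$ be the derivation rooted at $p$, and let $B^{\uparrow p}$ consist of the facts at nodes not strictly below $p$. The only elements they share are the arguments of $\alpha_p$. The other elements of $B_p$ are *interior* to $p$. A connected set with both interior and non-interior elements therefore contains an argument of $\alpha_p$.

A *block* is a connected set of nodes that contains all or none of the children of each of its nodes. Its *boundary* consists of its top node and the nodes whose children it omits.

**Lemma 3.** *Let $K$ be the set of facts of a block, and let $W$ be connected in $B$. The elements of $W$ occurring in $K$ are connected in $K$. If some but not all elements of $W$ occur in $K$, then $W$ contains an argument of a boundary fact.*

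*Proof.* Each part of $B$ outside the block is attached only through the arguments of a boundary fact. These are pairwise adjacent in $K$, so every excursion of a path can be shortcut. ∎

In particular, $W\cap V_p$ is connected through the facts at $p$ and its children.

Let $F$ be a finite model. An *$F$-derivation* is a derivation with a homomorphism to $F$, whose values we call *colours*. By choosing supports repeatedly, we obtain one with any prescribed fact of $F$ as the colour of its root.

A *lift* of a set $Y$ of elements of $F$ is an adjacency-preserving map $\lambda$ from $Y$ to the elements of an $F$-derivation, such that $\lambda(a)$ has colour $a$.

**Lemma 4.** *For every $\alpha\in\mathrm{rep}(D)$ and every $N$ there are a finite model $F$, a fact $\alpha'\in F$ and a graph $H$ such that:*

1. *the graph of some $N$-witness for $\alpha$ is a subgraph of $H$;*
2. *every $F$-derivation with root coloured $\alpha'$ has a lift of a set that induces a copy of $H$ in $F$.*

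*Proof.* There is an $r$, depending only on $\Sigma$ and $N$, such that every fact of a model lies in $P^N$ for some subset $P$ with at most $r$ elements. Let $r'$ be $r^2$ plus the number of possible facts over $r$ elements.

For a model $M$ and $\beta\in M$, consider the pairs $(q,\gamma)$ where $q$ has at most $r'$ facts, $\gamma\in q$, and some homomorphism $q\to M$ sends $\gamma$ to $\beta$. Let $\Phi(M,\beta)$ be the finite set of their isomorphism types.

Among the pairs $(M,\beta)$ with a homomorphism $M\to D$ sending $\beta$ to $\alpha$, choose one with inclusion-minimal $\Phi$. Such pairs exist, since $(\mathrm{rep}(D),\alpha)$ is one. We may take the chosen model finite. Indeed, a GNFO sentence states that the structure is a model, that unary predicates describe a homomorphism to $D$, and that some fact over $\alpha$ admits none of the pairs outside $\Phi$. So (K1) applies. Call the finite pair $(F,\alpha')$.

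Choose $P\subseteq F$ with $\alpha'\in P^N$ and with as few elements as possible. Subject to this, maximize the number of edges of the graph $H$ that $F$ induces on these elements. Then (1) holds. Extend $P$ to $q\subseteq F$ by one fact witnessing each edge of $H$. It has at most $r'$ facts.

Let $B$ be an $F$-derivation whose root fact $\beta$ is coloured $\alpha'$. Then $\Phi(B,\beta)\subseteq\Phi(F,\alpha')$, and minimality gives equality. So some homomorphism $g:q\to B$ sends $\alpha'$ to $\beta$. Let $h:q\to F$ be $g$ followed by the colouring.

We have $\alpha'\in h(P)^N$. By the choice of $P$, the map $h$ is injective on its elements, and it is an isomorphism from $H$ to the graph induced on their images. On these images, $g\circ h^{-1}$ is the required lift. ∎

Let $\Delta$ be a finite rooted tree with at least one edge, directed away from the root. Obtain $\Delta^+$ by inserting $2b$ vertices into each edge. A *$\Delta$-pattern* is an induced minor model of $\Delta^+$ in the graph of $F$.

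A lift of the union $Y$ of its branch sets is *rooted* if it sends some element of the root branch set to an argument of the root fact.

For $F$-derivations, write $B'\preceq B$ if every finite subset of $B'$ containing the root fact has a colour-preserving homomorphism to $B$ that preserves the root fact. This relation is transitive. If $B'\preceq B$, every pattern with a rooted lift in $B'$ has one in $B$.

We say that $B$ *forces* a pattern if every $B'\preceq B$ has a rooted lift of it. Let $\Delta^{++}$ consist of two copies of $\Delta^+$ whose roots are joined by a path with $b$ inner vertices.

**Lemma 5.** *If the graph $H$ of Lemma 4 has $\Delta^{++}$ as an induced minor, then some $F$-derivation forces some $\Delta$-pattern.*

*Proof.* Let $B$ be an $F$-derivation with root coloured $\alpha'$. We first show that some $B_p$ has a rooted lift of a $\Delta$-pattern.

By Lemma 4, $B$ has a lift of an induced minor model of $\Delta^{++}$. Let $W$ be its image, and let $p_0$ be the topmost node whose bag meets $W$. The set $W\cap V_{p_0}$ is connected and has at most $b$ elements, so it misses one of the two lifted copies of $\Delta^+$. That copy is interior to a child $p$ of $p_0$.

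By Lemma 3, the part of $W$ in $B_p$ is connected and contains an argument of $\alpha_p$. Add its elements outside the copy to the root branch set of the copy. They have no neighbours in the other branch sets, so the enlarged set is connected. Taking colours gives a $\Delta$-pattern with a rooted lift in $B_p$.

Suppose now that for every $F$-derivation $B$ some $B'\preceq B$ has no rooted lift of any $\Delta$-pattern. Start from a derivation with root coloured $\alpha'$. Level by level, replace the subderivation at each node by such a $B'$, keeping the fact at that node.

A replacement only decreases the subderivations at its ancestors under $\preceq$, because homomorphisms extend by the identity. A lift involves finitely many facts, so no subderivation of the limit has a rooted lift. This contradicts the first part.

Hence there is a $B$ such that each $B'\preceq B$ has a rooted lift of some pattern. There are finitely many patterns. Choose $B'\preceq B$ for which the set of patterns with rooted lifts is minimal. This set is nonempty, and $B'$ forces each of its members. ∎

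### 6.2 From patterns to relays

Fix $B$ forcing a $\Delta$-pattern with union $Y$. For $v\in\Delta$, define two connected subsets of $Y$:

- the *zone* $Y_v$ is the union of the branch sets at distance at most $b$ from $v$ in $\Delta^+$;
- $C_v$ is the union of the branch sets of $v$ and its descendants in $\Delta^+$.

The zones partition $Y$. Since the minor model is induced, the following hold.

- **(Z1)** A connected subset of $Y$ with at most $2b$ elements lies in $Y_u\cup Y_v$ for some edge $uv$.
- **(Z2)** For an edge $uv$, no connected subset of $Y$ with at most $b$ elements meets both $Y_u$ and $C_v$.

An element of $B$ is *active* if it is in the image of a rooted lift of the pattern. Its *position* is the vertex $v$ whose zone contains its colour. We use positions as a partial labelling of $B$ by $\Delta$.

**Lemma 6.** *There are nonempty sets $S_v\subseteq B$, for $v\in\Delta$, that satisfy (R2) and (R3) for this labelling.*

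*Proof.* There is an $n$ such that every $B'\preceq B$ has a rooted lift within its facts of depth at most $n$. Otherwise, since there are finitely many coloured truncations of each depth up to renaming, König's lemma would give some $B'\preceq B$ without a rooted lift.

Define the sets from the leaves upwards. For a leaf $v$, let $S_v$ contain all facts with an argument at position $v$. For any other vertex $u$, put $S_u=\bigcap_v A_{uv}^n$, where $v$ ranges over its children. Then (R2) and (R3) hold.

Every fact has a support, so $S_u\ne\emptyset$ implies $S_v\ne\emptyset$ for each child $v$. It thus suffices to show that the root fact of $B$ belongs to the set at the root of $\Delta$. Suppose it does not.

We build a derivation $B'$ with a root-preserving homomorphism $\pi:B'\to B$. Some nodes receive an edge of $\Delta$ as their *state*. If a node $p$ of depth $d\le n$ has state $uv$, then $\pi(\alpha_p)$ will have an argument at position $u$ and lie outside $A_{uv}^{n-d}$. By assumption, the root can be given such a state with $u$ the root of $\Delta$.

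At a node of depth $d<n$ with state $e=uv$, choose a support with no $e$-linked fact in $A_e^{n-d-1}\cup S_v$. Consider a child that corresponds to an $e$-linked atom.

- If its image has an argument at position $u$, it keeps the state $e$.
- Otherwise its image has an argument at position $v$ and is outside $S_v$. So $v$ is not a leaf, and the child can be given a state $vw$.

At all other nodes choose any support.

Colour $B'$ through $\pi$. Then $B'\preceq B$, so it has a rooted lift $\lambda$ within depth $n$. We show that for every $d\le n$ some node $p$ of depth $d$ has a state $uv$ such that
$$\alpha_p\text{ has an argument in }\lambda(Y_u\cup Y_v),\quad\text{and}\quad\lambda(C_v)\text{ is interior to }p.$$
For the root this follows from (Z2).

Assume it holds for $p$, at depth $d<n$. The set $\lambda(Y)\cap V_p$ is connected and meets $\alpha_p$, and $\alpha_p$ has an argument coloured in $Y_u$. By (Z2), $V_p$ misses $\lambda(C_v)$. Hence $\lambda(C_v)$ is interior to one child $p'$.

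The connected set $\lambda(Y_u\cup Y_v)$ meets both $V_p$ and $\lambda(C_v)$, so it contains an argument of $\alpha_{p'}$. Since $\pi\circ\lambda$ is a rooted lift in $B$, Lemma 3 shows that the atom of $p'$ is $uv$-linked. If $p'$ keeps its state, we are done. If it receives $vw$, the argument just found lies in $\lambda(Y_v)$, and $C_w\subseteq C_v$. This completes the induction.

At depth $n$ we have a contradiction, because no element of the lift is interior to a node of that depth. ∎

**Lemma 7.** *For $k\in\{1,2\}$ there is a tree $\Delta_k$, depending only on $\Sigma$ and $k$, such that $\Sigma$ has a $\Gamma_k$-relay whenever a $\Delta_k$-pattern is forced. Its maximum degree is $k+1$, and its root has degree one.*

*Proof.* Take a complete $k$-ary tree of height $\eta$, to be fixed in Step 2, and call its vertices *main*. Insert two vertices into each edge, and add a path of two vertices above the root. This is $\Delta_k$. Each main vertex $\delta$ is the only child of its parent $\delta^-$.

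Let $B$ force a $\Delta_k$-pattern. Lemma 6 gives sets $S_v$ and rankings $\rho_e$ with values in $\{1,\dots,n,\infty\}$.

**Step 1: cuts.** For a main vertex $\delta$, a *$\delta$-cut* is a topmost node whose bag contains an active element with position at or below $\delta$. A $\delta$-cut $p$ has the following properties.

- **(C1)** The active arguments of $\alpha_p$ have position $\delta^-$.
- **(C2)** A connected set of at most $b$ active elements that contains an argument of $\alpha_p$ has positions in $\{\delta^-,\delta\}$.
- **(C3)** Every active element of $B_p$ has position at or below $\delta^-$.

To see this, note that no argument of $\alpha_p$ has position at or below $\delta$. For the root this follows from (Z1), and for other nodes from the choice of $p$.

Take a rooted lift through an element of $V_p$ with such a position. Its image meets $\alpha_p$. Its intersection with $V_p$, together with the active arguments of $\alpha_p$, is a connected set of at most $b$ elements. This set has positions both inside and outside the subtree at $\delta$. By (Z1) they are exactly $\delta$ and $\delta^-$, which gives (C1). Adding at most $b$ further elements and applying (Z1) again gives (C2).

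For (C3), take an active element interior to $p$ and a rooted lift through it. The lifted zones from the root of $\Delta_k$ to its position form a connected set, which must meet $\alpha_p$. By (C1), one of these zones is that of $\delta^-$.

Note also that each active element with position at or below $\delta$ is interior to a $\delta$-cut.

**Step 2: profiles.** For $\theta\in\mathbb Q$, let $B[\delta,\theta]$ be $B$ with two kinds of *marks*:

- $\mathrm{Out}(a)$, for each element $a$ that has no position in $\{\delta^-,\delta\}$;
- $R^*(\bar a)$, for each fact $R(\bar a)\notin S_\delta$ with $\rho_{\delta^-\delta}(R(\bar a))\ge\theta$.

For a $\delta$-cut $p$, consider the pair of types of $B_p$ and $B^{\uparrow p}$, with these marks, at the arguments of $\alpha_p$. The pair decreases as $\theta$ increases. It is constant on each of the intervals $(-\infty,1],(1,2],\dots,(n,\infty)$.

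The *profile* of $p$ consists of the predicate of $\alpha_p$ and the sequence of distinct values of this pair. The sequence is a chain in a finite partial order that depends only on $\Sigma$. So the set of possible profiles is finite and independent of $n$, $F$ and $\Delta_k$. Let $\eta$ be the number of its subsets.

Assign to each main vertex the set of profiles of its cuts. Some main vertex $\delta_0$ has, in each of its $k$ child subtrees, a main vertex $\delta_i$ with the same set. Indeed, if the value at the top is missing from a child subtree, pass to that subtree. Both the height and the number of available values then drop by one.

For each profile $\tau$ in the common set, choose a $\delta_0$-cut $p_\tau$ with this profile. The *piece* $K_\tau$ is the block obtained from $B_{p_\tau}$ by deleting all nodes strictly below $\delta_i$-cuts, for $1\le i\le k$.

By (C3), these cuts are pairwise incomparable and none is at or above $p_\tau$. Hence pieces contain no element at position $\delta_i$ for $i\ge1$. Any fact of $S_{\delta_0}$ lies below a $\delta_0$-cut and, by (C3), below no $\delta_i$-cut with $i\geq 1$. We can therefore choose the representatives so that one piece contains such a fact.

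**Step 3: the model.** Start with that piece. At each of its $\delta_i$-cuts $p$, for $i\ge 1$, attach a fresh copy of the piece with the profile of $p$, identifying its top fact with $\alpha_p$. Call this copy an *$i$-child*. Repeating the operation gives a derivation $M$. Within a piece, we use the positions, sets and ranks of its original in $B$.

If a copy of $K_\tau$ has top node $p$ in $M$, then the unmarked types at the top arguments satisfy
$$\mathrm{tp}(M_p)\subseteq\mathrm{tp}(B_{p_\tau}),\qquad\mathrm{tp}(M^{\uparrow p})\subseteq\mathrm{tp}(B^{\uparrow p_\tau}).\tag{1}$$
Both inclusions use Lemma 2 and the fact that equal profiles give equal unmarked types. For the first, argue by induction on the number of levels of pieces used by a homomorphism. For the second, argue by induction on the depth of the piece. The structure above a child consists of its parent piece, the structure above that piece, and the subderivations at its siblings.

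Label the elements of each piece as follows, leaving all others unlabelled.

| Position | Label |
|---|---|
| $\delta_0^-,\dots,\delta_k^-$ | $m$ |
| $\delta_0$ | $s$ |
| strictly between $\delta_0$ and $\delta_i^-$ | $c_i$ |

Profiles record the marks $\mathrm{Out}$. So by (C1), an element shared by several pieces is labelled $m$ in all of them or is inactive in all of them.

Let $w_i$ be the child of $\delta_0$ in the direction of $\delta_i$. In $M$, define the sets of the relay from the facts of the pieces:

- $S_s$ consists of the copies of facts of $S_{\delta_0}$;
- $S_{c_i}$ consists of the copies of facts of $S_{w_i}$;
- $S_m$ consists of the copies of facts of $S_{\delta_i^-}$, for $1\le i\le k$.

Then (R2) holds and $S_s\ne\emptyset$. Nonemptiness of the other sets will follow from (R3).

For (R1), take a connected set of at most $b$ labelled elements. If it lies in one piece, apply (Z1). Otherwise, by Lemma 3, its intersection with each piece that it meets is connected and contains a boundary argument. By (C2), all its labels are $m$ or $s$.

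**Step 4: rankings for $s\to c_i$ and $c_i\to m$.** Let $e=uv$ be an edge on the path from $\delta_0$ to $\delta_i^-$. Let $\beta$ be a fact of a piece $K$ with $\rho_e(\beta)<\infty$. It has an argument at position $u$, so it belongs to no other piece.

Take a support $h$ of $\beta$ in $M$. By (1) and Lemma 2, it yields a support $h'$ in $B$ that agrees with $h$ on $K$. Under $h'$, a chain of $e$-linked atoms leads to a fact that has smaller rank or lies in $S_v$.

We claim that $h$ sends this whole chain into $K$. Otherwise, consider the first atom that it does not. The variable linking this atom to its predecessor is mapped to a boundary argument of $K$. That is an argument of a $\delta$-cut for some $\delta\in\{\delta_0,\dots,\delta_k\}$. By (C1), $\delta^-$ is an end of $e$. By (C2), $u\in\{\delta^-,\delta\}$. Thus $e=\delta^-\delta$, which is not an edge of our path. This proves the claim, so the same chain is available under $h$.

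Consequently, the copies of $\rho_{\delta_0w_i}$ form a ranking for $s\to c_i$. If $e_1,\dots,e_t$ is the path from $w_i$ to $\delta_i^-$, then
$$\min_{1\le j\le t}\big(\rho_{e_j}+(t-j)n\big)$$
is a ranking for $c_i\to m$. Indeed, for $j<t$, the function $\rho_{e_{j+1}}$ is at most $n$ on the target set of $e_j$.

**Step 5: a ranking for $m\to s$.** Here links cross the boundaries of pieces, so the ranks must be aligned.

Suppose that an $i$-child is attached at a cut $p$ of profile $\tau$. Choose an increasing bijection $\varphi_p$ of $\mathbb Q$ such that the pair of types of $p_\tau$ in $B[\delta_0,\theta]$ equals that of $p$ in $B[\delta_i,\varphi_p(\theta)]$ for all $\theta$. It suffices to match the breakpoints of the two sequences. These lie in $\{1,\dots,n\}$, so finitely many bijections serve for all cuts. Put $\varphi_p(\infty)=\infty$.

For each piece $K$ and each $i\ge1$, assign values as follows:

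- a fact $\beta$ of $K$ receives $\rho_{\delta_i^-\delta_i}(\beta)$;
- a fact $\beta$ of the $i$-child attached at $p$ receives $\varphi_p(\rho_{\delta_0^-\delta_0}(\beta))$.

Let $\rho(\beta)$ be the least value received by $\beta$. This map has finite range and is finite on $S_m$. Every fact of finite value has an argument labelled $m$.

Suppose that $\rho$ is not a ranking. Then some $\beta$ with $\rho(\beta)=\theta<\infty$ has a support $h$ whose $ms$-linked facts all have value at least $\theta$ and are outside $S_s$. Fix $K$ and $i$ for which $\beta$ received $\theta$.

Let $Z$ consist of the elements of $K$ at position $\delta_i^-$ and the elements of its $i$-children at positions $\delta_0^-$ and $\delta_0$. By (C1), these occur in no other pieces. Let $L$ be the set of head atoms linked to the body through variables that $h$ sends into $Z$.

Form a set $q^*$ of atoms from:

- the body atom and the head atoms of the support;
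- the starred copy of each atom of $L$;
- $\mathrm{Out}(y)$, for each variable $y$ of the body or of $L$ with $h(y)\notin Z$.

Under any homomorphism $q^*\to B[\delta,\theta']$, the atoms $\mathrm{Out}$ ensure that every $\delta^-\delta$-linked atom belongs to $L$. Its image then has rank at least $\theta'$ and is outside $S_\delta$. Therefore
$$\text{no homomorphism }q^*\to B[\delta,\theta']\text{ sends the body to a fact with }\rho_{\delta^-\delta}=\theta'.\tag{2}$$

Now mark $K$ as in $B[\delta_i,\theta]$. Mark its $i$-child at each cut $p$ as in $B[\delta_0,\varphi_p^{-1}(\theta)]$, and add no other marks. By the choice of $h$ and the definition of $\rho$ as a minimum, $h$ maps $q^*$ into this marked version of $M$.

By (1) and Lemma 2, the marked subderivation attached at $p$ has a type contained in that of $B_{p_\tau}$ in $B[\delta_0,\varphi_p^{-1}(\theta)]$. By the choice of $\varphi_p$, this is the type of $B_p$ in $B[\delta_i,\theta]$. There are two cases.

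- *The fact $\beta$ received $\theta$ as a fact of $K$.* Lemma 2, with $K$ kept fixed, maps $q^*$ into $B[\delta_i,\theta]$ and sends the body to the original of $\beta$. This contradicts (2).
- *It received $\theta$ as a fact of the child at $p$.* By Lemma 2, the marked structure above that child has a type contained in that of $B^{\uparrow p}$ in $B[\delta_i,\theta]$. This is the type of $B^{\uparrow p_\tau}$ in $B[\delta_0,\varphi_p^{-1}(\theta)]$. Applying Lemma 2 with the child kept fixed again contradicts (2).

So $\rho$ is a ranking, and $M$ is a $\Gamma_k$-relay. ∎

*Proof of Theorem 3.* Take $H$ from Lemma 4. It is isomorphic to a subgraph of the graph of a derivation, so its treewidth is less than $b$. Hence it has no $K_{b,b}$ subgraph and no $K_{b+1}$ minor. By Lemmas 5 and 7, it does not have $\Delta_k^{++}$ as an induced minor.

For $k=1$, this tree is a path, and (K2) applies. For $k=2$, it has maximum degree three, so it is an induced subgraph of a complete binary tree, and (K3) applies. In both cases the resulting bound depends only on $\Sigma$. ∎

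### 6.3 Algorithms

**Theorem 4.** *If $\Sigma$ has no $\Gamma_1$-relay, one can compute, for each predicate $R$, a UCQ that defines the $R$-facts of $\mathrm{rep}(D)$ in every database $D$. In particular, weak consistency is first-order rewritable.*

*Proof.* Regard a finite structure $P$ with a distinguished $R$-fact $\beta$ as a CQ whose free variables are the arguments of $\beta$. Suppose $P$ has no path on $\kappa$ vertices. A depth-first spanning forest has fewer than $\kappa$ levels, and the arguments of each fact lie on one branch. The CQ can therefore be written with quantifier rank at most $\kappa$. So these CQs fall into finitely many equivalence classes; this is the usual tree-depth argument [20].

Call a class *safe* if, for every $N$, it contains a pair $(P,\beta)$ with $\beta\in P^N$. Let $\psi_R$ be the disjunction of one representative of each safe class. A fact satisfying $\psi_R$ has a $|D|$-witness, so it is in the repair. Conversely, Theorem 3 gives each fact of the repair such witnesses for all $N$. One class occurs for infinitely many $N$, and this class is safe.

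For computability, note that $\alpha\in D^n$ iff some derivation expanded only to depth $n$ maps to $D$ with its root sent to $\alpha$. Suppose that such partial derivations with roots violating $\psi_R$ exist for every $n$. König's lemma gives a derivation whose root violates $\psi_R$. By (K1), some finite model has a fact violating $\psi_R$, which is impossible.

Hence some $n$ satisfies $D^n=\mathrm{rep}(D)$ for all $D$. We find one by testing the UCQs that define successive stages for equivalence. ∎

**Theorem 5.** *If $\Sigma$ has no $\Gamma_2$-relay, then deciding whether $\alpha\in\mathrm{rep}(D)$, given $\alpha$ and $D$, is in NL. So is weak consistency.*

*Proof.* Let $N=|D|$. By Theorem 3 it suffices to search for an $N$-witness of pathwidth less than $\kappa$.

We guess it one bag at a time, as structures $P_1,\dots,P_t$ on at most $\kappa$ elements each, allowing elements that occur in no fact. Each bag consists of elements of the previous bag and fresh elements. We also guess a homomorphism to $D$, and a weight in $\{0,\dots,N\}$ for each fact. We require that:

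- each fact of weight $i>0$ has a support among the facts of weight at least $i-1$;
- some fact of weight $N$ is mapped to $\alpha$.

These conditions put every fact of weight $i$ in $P^i$, where $P=\bigcup_jP_j$. Conversely, a witness meets them with the weights $\max\{i\le N:\beta\in P^i\}$.

To check supports, we keep two tables at bag $j$. For each pair $(q,f)$, the left table stores the largest $i$, if any, such that $(q,f)$ belongs to the type, at this bag, of the facts of weight at least $i$ in $P_1\cup\dots\cup P_j$. The right table does the same for $P_j\cup\dots\cup P_t$. Each table takes $O(\log N)$ bits.

Apply Lemma 2 at each threshold. The left table is determined by the previous left table and the current bag with its overlap. The right table is determined in the same way by the next right table. Together, the two tables determine whether the facts of $P_j$ have the required supports.

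The algorithm computes the left tables, guesses the right tables, and checks their recurrence. At the last bag it checks the right table directly, which validates all earlier guesses. It stores only two consecutive bags with their tables, so it uses logarithmic space.

For weak consistency, run this test on each fact of the given subset. ∎

## 7 Repair checking

We return to linear sets with guarded inequalities. Theorems 2, 4 and 5 transfer to them by Lemma 1, with first-order formulas in place of the UCQs of Theorem 4.

**Theorem 6.** *Let $\Sigma$ be linear with guarded inequalities. Repair checking has a computable first-order rewriting if $\Sigma$ has no $\Gamma_1$-relay. It is in NL if $\Sigma$ has no $\Gamma_2$-relay.*

*Proof.* A subset $D'$ is the repair iff, for every $\alpha\in D$, membership in $D'$ agrees with membership in $\mathrm{rep}(D)$. Apply Theorem 4, or Theorem 5 and $\mathrm{NL}=\mathrm{coNL}$. ∎

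Unless $\mathrm L=\mathrm{NL}$, guardedness cannot be dropped from Theorem 1.

**Proposition 2.** *For the linear dependencies*
$$E(x,x)\to\bot,\qquad E(x,y)\to E(y,x),\qquad E(x,y)\to\exists z\,(E(y,z)\wedge z\ne x),$$
*repair checking is L-complete under $\mathrm{NC}^1$ reductions and is not first-order rewritable.*

*Proof.* The consistent databases are the loop-free undirected graphs without vertices of degree one. Consider the symmetric loop-free part of $D$. An edge belongs to the repair iff it lies on a cycle, or both its ends lie in components with cycles after its removal. These conditions are decidable in L by Reingold's theorem [21].

The repair of an undirected graph is empty iff the graph is a forest. This property is L-hard [8], and it is well known not to be first-order definable. ∎

## 8 Query entailment

**Theorem 7.** *Let $\Sigma$ be linear with guarded inequalities, and let $Q$ be a BUCQ with arbitrary inequalities. Entailment of $Q$ has a computable first-order rewriting if $\Sigma$ has no $\Gamma_1$-relay. It is in NL if $\Sigma$ has no $\Gamma_2$-relay.*

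*Proof.* In the first case, replace each predicate atom of $Q$ by the formula defining that predicate in the repair. In the second, guess a match of $Q$ in $D$ and test its facts by Theorem 5. ∎

*Proof of Theorem 1.* Theorems 4–7 give the upper bounds, and Theorem 2 gives the lower bounds. The three rows cover all cases. The first and third exclude each other, since weak consistency is in $\mathrm{AC}^0$ in one and outside it in the other. The second excludes both by definition. Lemma 1 and Proposition 1 determine the row. ∎

For an individual query, a further complexity class appears. Recall that LOGCFL, the class of problems logspace-reducible to context-free languages, lies between NL and PTIME.

**Proposition 3.** *There are a set of linear dependencies without inequalities and a Boolean CQ whose entailment is LOGCFL-complete in data complexity.*

*Proof.* Take a grammar in Chomsky normal form, with start symbol $I$, for a LOGCFL-complete language of nonempty words [13]. Use the following dependencies, where $X$ ranges over the nonterminals:
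$$\begin{aligned}
P_X(x,y)&\to E(x,y),\\
P_X(x,y)&\to\bigvee_{X\to a}T_a(x,y)\ \vee\bigvee_{X\to YZ}\exists z\,(P_Y(x,z)\wedge P_Z(z,y)),\\
E(x,y)&\to\exists z\,E(y,z)\ \vee\ \exists u,v\,(G(u,v)\wedge P_I(u,v)).
\end{aligned}$$
Let $Q=\exists x,y\,E(x,y)$. If $E$ has a directed cycle in $D$, then $Q$ is entailed.

Otherwise, $Q$ is entailed iff some $G(u,v)$ and $P_I(u,v)$ belong to the repair. Expanding supports of $P_I(u,v)$ gives partial parse trees whose leaves form an $E$-path, so they have at most $|D|$ leaves. Conversely, consider a complete parse tree of facts of $D$ in which each $P_X(x,y)$ is accompanied by $E(x,y)$. Together with $G(u,v)$, it is consistent.

Both the cycle and the parse tree can be verified by an alternating logspace machine with accepting trees of polynomial size. This characterizes LOGCFL [22].

For hardness, encode a word $a_1\cdots a_\ell$ by $G(0,\ell)$, the facts $T_{a_i}(i-1,i)$, and all facts $E(i,j)$ and $P_X(i,j)$ with $0\le i<j\le\ell$. Then $Q$ is entailed iff the grammar generates the word. ∎

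## 9 Conclusions

For linear dependencies with guarded inequalities, we have replaced the worst-case PTIME bound of [18] by a decidable classification of every set of dependencies. The non-linear classes of [18] are outside its scope.

Three questions remain open. The first is the exact complexity of deciding which row of Table 1 applies; techniques for boundedness in guarded logics [5] may help here. The second is whether unguarded inequalities admit any classification. The third is the classification of individual queries, in the style known for primary keys [15, 16]. By Proposition 3, it must include LOGCFL.

## References

1. F. Afrati, Ph. Kolaitis. Repair checking in inconsistent databases: algorithms and complexity. ICDT 2009.
2. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
3. V. Bárány, B. ten Cate, M. Otto. Queries with guarded negation. PVLDB 5, 2012.
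4. V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. J. ACM 62, 2015.
5. M. Benedikt, B. ten Cate, T. Colcombet, M. Vanden Boom. The complexity of boundedness for guarded logics. LICS 2015.
6. B. ten Cate, G. Fontaine, Ph. Kolaitis. On the data complexity of consistent query answering. ICDT 2012.
7. J. Chomicki, J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. Inf. Comput. 197, 2005.
8. S. Cook, P. McKenzie. Problems complete for deterministic logarithmic space. J. Algorithms 8, 1987.
9. V. Dalmau. Linear Datalog and bounded path duality of relational structures. Log. Methods Comput. Sci. 1, 2005.
10. G. Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? ACM Trans. Comput. Log. 16, 2015.
11. M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. Math. Systems Theory 17, 1984.
12. F. Galvin, I. Rival, B. Sands. A Ramsey-type theorem for traceable graphs. J. Combin. Theory B 33, 1982.
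13. S. Greibach. The hardest context-free language. SIAM J. Comput. 2, 1973.
14. R. Hickingbotham. Induced subgraphs and path decompositions. Electron. J. Combin. 30, 2023. Theorem 14 in arXiv:2206.15054.
15. P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. ACM Trans. Database Syst. 42, 2017.
16. P. Koutris, J. Wijsen. Consistent query answering for primary keys in logspace. ICDT 2019.
17. C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. Artif. Intell. 308, 2022.
18. L. Marconi, R. Rosati. Consistent query answering for expressive constraints under tuple-deletion semantics. arXiv, July 2022.
19. L. Marconi, R. Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.
20. J. Nešetřil, P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. European J. Combin. 27, 2006.
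21. O. Reingold. Undirected connectivity in log-space. J. ACM 55, 2008.
22. W. Ruzzo. Tree-size bounded alternation. J. Comput. Syst. Sci. 21, 1980.
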